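# Transfer Learning from Individually Distant Sources with Compositional Covariates: A Matroid Threshold and the Minimax Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when source studies that are individually far from a sparse target can jointly improve log-contrast regression. The source coefficients may be dense. They obey known linear relations, which may differ between subcompositions, and only a known linear combination of them is close to the target. Covariates are Gaussian after the log-ratio transformation, and each study has its own unknown, well-conditioned covariance. The number of sources is fixed, their sizes are proportional to the dimension $p$, and the target sparsity and sample size satisfy $s^2\log p\ll n_0\lesssim p$. We show that one combinatorial quantity, the collective strength $\sigma_*$ of the sources, governs the minimax risk. If $\sigma_*>1$, arbitrarily distant sources give the same rate as individually close ones. If $\sigma_*<1$, unrestricted sources do not improve the target-only rate, while bounded sources contribute a slower polynomial rate whose exact exponent we determine.

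*Key words and phrases:* Compositional data, Covariate shift, Matroid strength, Minimax rate, Transfer learning.

## 1. Introduction

The log-contrast model (Aitchison and Bacon-Shone, 1984) and its sparse extensions (Lin et al., 2014; Shi et al., 2016) are standard tools for microbiome regression. Hu et al. (2025) developed transfer learning for this model under subcomposition constraints, following Li et al. (2022) and Tian and Feng (2023). Their theory requires each useful source to be close to the target in $\ell_1$ norm, and their rate contains a constant measuring covariance heterogeneity. They ask for a theory without that constant. They also ask how to characterize sources that are all far from the target but have a center close to it.

Existing results on collective similarity retain conditions on the individual sources. The bound of He et al. (2024) for sources centered at the target contains their average $\ell_1$ distance from it. Lin et al. (2024) approximate the target by a combination of estimated source coefficients. These approaches do not cover dense sources with fewer observations than covariates, whose coefficients cannot be estimated consistently from their own data.

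This paper treats the two questions together. As a first case, take $K\ge2$ sources of size $n$, proportional to the dimension $d$ of the coefficient space, and suppose that their average is close to the target. The threshold is
$$Kn=(K-1)d .$$
Above it, the distances of the sources from the target do not affect the rate. Below it, the term $s/d$ becomes $R^2(s/d)^{\alpha}$, where $R$ bounds the source coefficients and $\alpha<1$. For general relations among the studies, the ratio $Kn/\{(K-1)d\}$ is replaced by the strength of a best subset of sources.

The closest technical work concerns one dense regression. Kong and Valiant (2018) handled an unknown covariance by polynomial approximation and path U-statistics. Lu (2026) showed that the minimax exponent for one linear functional, when $p/n\to\gamma>1$, has an elliptic-integral representation. We claim no novelty for such exponents, or for the duality behind them (see Polyanskiy and Wu, 2019). Our problem is to find which aspect ratio, if any, governs several coupled regressions with different covariances and a sparse center. It is generally neither the ratio of one study nor that of the pooled data.

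We make three contributions.

1. We identify this ratio as $1/\sigma_*$, and with it a set of sources that attains the minimax exponent. Strength is a classical notion (Cunningham, 1985), and similar counts describe generic rigidity (Whiteley, 1988).
2. Above the threshold, a convex program attains the minimax rate up to constants, with no bound on the sources.
3. Below the threshold, we prove bounds with matching exponents. The upper bound balances the leverages of the sources. The lower bound couples their covariances through a prior whose posterior, given the designs, is exactly Gaussian.

Section 2 describes the model and method, Section 3 states the theorems, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Supplementary Materials.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb B_q$ for the unit $\ell_q$ ball, and $\phi(A)=\sum_{k\in A}\phi_k$. Positive constants $c,C$ may change between occurrences.

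## 2. Methodology

### 2.1 Model

Study $k\in\{0,\dots,K\}$ contains $n_k$ observations from
$$y_i=\mathbf z_i^\top \mathbf w^{(k)}+\varepsilon_i,\qquad \mathbf C^\top \mathbf w^{(k)}=0. \tag{2.1}$$
Its design matrix is $\mathbf Z^{(k)}$, and the target coefficient is $\boldsymbol\beta=\mathbf w^{(0)}$. The vector $\mathbf z_i\in\mathbb R^p$ contains the centered log-ratios of $G$ subcompositions, each with at least two taxa, and possibly ordinary covariates. The matrix $\mathbf C$ imposes a zero sum on each subcomposition. Let $\mathcal V=\ker\mathbf C^\top$, let $\mathbf P$ be the orthogonal projector onto $\mathcal V$, and put $d=\dim\mathcal V\ge p/2$.

Group the subcompositions and ordinary covariates into blocks, so that $\mathcal V=\mathcal V_1\oplus\dots\oplus\mathcal V_L$. For block $l$ we are given descriptor vectors $\mathbf m_{l0},\dots,\mathbf m_{lK}$, with $0\ne\mathbf m_{l0}\in\operatorname{span}\{\mathbf m_{lk}:k\ge1\}$. A tuple $(\bar{\mathbf w},\mathbf w^{(1)},\dots,\mathbf w^{(K)})$ is *admissible* if there are linear maps $\mathbf W_l$ into $\mathcal V_l$ such that
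$$\bar{\mathbf w}=\sum_l\mathbf W_l\mathbf m_{l0},\qquad \mathbf w^{(k)}=\sum_l\mathbf W_l\mathbf m_{lk}\quad(k\ge1). \tag{2.2}$$
We call $\bar{\mathbf w}$ the *center*. For example, take $L=1$ and linearly independent source descriptors with average $\mathbf m_{10}$. Then the sources are arbitrary and $\bar{\mathbf w}$ is their average.

The parameter space consists of admissible tuples and targets $\boldsymbol\beta\in\mathcal V$ with
$$\|\boldsymbol\beta\|_0\le s,\quad \|\boldsymbol\beta\|\le1,\quad \|\boldsymbol\beta-\bar{\mathbf w}\|_1\le h,\quad \max_{k\ge1}\|\mathbf w^{(k)}\|\le R. \tag{2.3}$$
Here $h\ge0$ and $1\le R\le\infty$.

### 2.2 Informative set selection

Let $\tau_l=\lim\dim(\mathcal V_l)/d$ and $\phi_k=\lim n_k/d$. For $A\subset\{1,\dots,K\}$, put
$$\rho_l(A)=\operatorname{rank}\{\mathbf m_{lk}:k\in A\cup\{0\}\}-1,\qquad \rho(A)=\sum_l\tau_l\rho_l(A).$$
Once the center is fixed, the sources in $A$ have about $d\rho(A)$ free coefficients. Call $A$ *determining* if $\mathbf m_{l0}\in\operatorname{span}\{\mathbf m_{lk}:k\in A\}$ for every $l$. Define
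$$\sigma(A)=\min_{B\subset A:\ \rho(B)<\rho(A)}\frac{\phi(A\setminus B)}{\rho(A)-\rho(B)},\qquad \sigma_*=\max_{A\text{ determining}}\sigma(A), \tag{2.4}$$
where an empty minimum is $\infty$. We call $\sigma_*$ the *collective strength*. The method uses a maximizing set $A$ and discards the other sources.

In each block, choose a basis of $\operatorname{span}\{\mathbf m_{lk}:k\in A\}$ that starts with $\mathbf m_{l0}$, and write $\mathbf m_{lk}=(a_{lk},\mathbf b_{lk})$. Then, for an unrestricted vector $\boldsymbol\theta$,
$$\mathbf w^{(k)}=a_k\bar{\mathbf w}+\mathbf B_k\boldsymbol\theta,\qquad \mathbf B_k=\bigoplus_l\mathbf b_{lk}^\top\otimes\mathbf I_{\mathcal V_l},$$
where $a_k$ multiplies block $l$ by $a_{lk}$. Since the descriptors span,
$$\sum_{k\in A}\|a_k\mathbf v+\mathbf B_k\boldsymbol\theta\|^2\asymp\|\mathbf v\|^2+\|\boldsymbol\theta\|^2\qquad(\mathbf v\in\mathcal V). \tag{2.5}$$
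For observation $i$ of source $k$, put $\mathbf t_i=a_k\mathbf z_i$ and $\mathbf x_i=\mathbf B_k^\top\mathbf z_i$. Stacking the sources in $A$ gives $\mathbf y=\mathbf T\bar{\mathbf w}+\mathbf X\boldsymbol\theta+\boldsymbol\varepsilon$.

### 2.3 Collective transfer algorithm

The first step produces an estimating equation $\hat{\mathbf S}\bar{\mathbf w}\approx\hat{\boldsymbol\xi}$ and a tolerance $\lambda$. The second step uses the target data.

**Step 1 when $\sigma_*>1$.** Let $\boldsymbol\Pi$ project onto the orthogonal complement of the columns of $\mathbf X$. Set
$$\hat{\mathbf S}=\mathbf T^\top\boldsymbol\Pi\mathbf T/d,\qquad \hat{\boldsymbol\xi}=\mathbf T^\top\boldsymbol\Pi\mathbf y/d,\qquad \lambda=C\sqrt{\log p/d}.$$

**Step 1 when $\sigma_*<1$.** To *reweight* by $\boldsymbol\omega\in\mathbb R^A$, multiply $y_i$, $a_k$ and $\mathbf B_k$ by $e^{\omega_k/2}$ in source $k$. Then change the coordinates of $\boldsymbol\theta$ so that $\sum_k\mathbf B_k^\top\mathbf B_k=\mathbf I$. Write $\mathbb E_k$ for expectation over one observation of source $k$. For a scalar function $u$ of an observation, define
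$$\mathbf H_k=\mathbb E_k\mathbf x\mathbf x^\top,\quad \mathbf H=\sum_k\mathbf H_k,\quad f_k=\operatorname{tr}(\mathbf H_k\mathbf H^{-1}),\quad \boldsymbol\psi(u)=\sum_k\mathbb E_k(\mathbf xu).$$
We call $f_k\in[0,d]$ the leverage of source $k$.

Expand $\boldsymbol\psi(u)^\top(\mathbf I-\mathbf H)^j\boldsymbol\psi(v)$ into products of expectations. In each product, replace the expectations by distinct observations from the corresponding sources, and average over all such choices. This defines an unbiased estimator $U_j(u,v)$, bilinear in $(u,v)$.

Let $\mathbf e$ run over an orthonormal basis of the space of $\boldsymbol\theta$, and let $1_k$ indicate source $k$. For a large constant $J_0$, put
$$\hat f_k=\sum_{\mathbf e}\sum_{j=0}^{J_0}(j+1)\,U_j(1_k\mathbf x^\top\mathbf e,\ \mathbf x^\top\mathbf e).$$
Choose $\boldsymbol\omega$ from the finite set in Lemma 2 to minimize $\max_k\hat f_k/n_k$.

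Fix $r$ slightly larger than $\sigma_*^{-1/2}$. With $\kappa$ as in Assumption 1 below, put $\chi=1-1/\kappa$, $\delta=\sqrt{s/d}$ and $J=\lceil\log\delta/\log\chi\rceil$. Let $q_0,\dots,q_J$ attain
$$\mathfrak m=\min_{q}\Big\{\max_{0\le\zeta\le\chi}\Big|1-(1-\zeta)\sum_{j=0}^Jq_j\zeta^j\Big|+\delta\sum_{j=0}^J|q_j|r^j\Big\}. \tag{2.6}$$
Define
$$\hat Q(u,v)=\sum_k\frac1{n_k}\sum_{i\text{ in source }k}u_iv_i-\sum_{j=0}^Jq_jU_j(u,v).$$
Applying $\hat Q$ entrywise, set $\hat{\mathbf S}=\hat Q(\mathbf t,\mathbf t^\top)$, $\hat{\boldsymbol\xi}=\hat Q(\mathbf t,y)$ and $\lambda=R(\mathfrak m+\delta)s^{-1/2}\log^7d$.

**Step 2.** Let $\lambda_0=C\sqrt{\log p/n_0}$. Minimize $\|\mathbf b\|_1$ over $\mathbf b,\mathbf w\in\mathcal V$ subject to
$$\|\mathbf b\|\le1,\qquad \|\mathbf Z^{(0)\top}(\mathbf y^{(0)}-\mathbf Z^{(0)}\mathbf b)\|_\infty\le n_0\lambda_0, \tag{2.7}$$
$$\|\mathbf b-\mathbf w\|_1\le h,\qquad \hat{\boldsymbol\xi}-\hat{\mathbf S}\mathbf w\in\lambda(\mathbb B_\infty+\sqrt s\,\mathbb B_2). \tag{2.8}$$
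Omit (2.8) if $\lambda>\lambda_0$ or $h>s\lambda_0$. Return the minimizing $\mathbf b$ as $\hat{\boldsymbol\beta}$, or zero if the program is infeasible. This step adapts the Dantzig selector of Candès and Tao (2007).

## 3. Theoretical results

**Assumption 1** (Gaussian design and errors). All covariates and errors are independent, and $\varepsilon_i\sim N(0,1)$. In study $k$, $\mathbf z_i\sim N(0,\boldsymbol\Sigma_k)$, where $\boldsymbol\Sigma_k$ is unknown and $\kappa^{-1}\mathbf P\preceq\boldsymbol\Sigma_k\preceq\mathbf P$ for a fixed $\kappa>1$.

**Assumption 2** (Sample sizes). As $d\to\infty$, the numbers $K,L$ and the descriptors are fixed, and all $\tau_l$ and $\phi_k$ $(k\ge1)$ lie in $(0,\infty)$. Moreover $s\ge2$, $s^2\log p=o(n_0)$ and $n_0=O(d)$.

Assumption 1 covers centered logistic-normal compositions whose latent covariances have eigenvalues in $[1/\kappa,1]$. It imposes no further relation among the $\boldsymbol\Sigma_k$. The radii $h$ and $R$ may depend on $d$.

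Let $\mathcal R=\inf_{\hat{\boldsymbol\beta}}\sup\mathbb E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^2$, with the supremum over (2.2), (2.3) and all covariances in Assumption 1.

**Theorem 1** (Rate above the threshold). *Under Assumptions 1 and 2, if $\sigma_*>1$, then for every $1\le R\le\infty$,*
$$\mathcal R\asymp\frac{s\log p}{d}+\Big(\frac{s\log p}{n_0}\wedge h\sqrt{\frac{\log p}{n_0}}\wedge h^2\Big).$$
*The algorithm attains this rate, with constants that do not depend on $R$.*

The total sample size is of order $d$. Theorem 1 therefore gives the rate of Hu et al. (2025) without their covariance constant and without closeness of any individual source.

For $\gamma>1$, define
$$\alpha(\gamma,\kappa)=\frac{\mathcal I(1)}{\mathcal I(\sqrt\gamma)},\qquad \mathcal I(x)=\int_\chi^x\frac{d\zeta}{\sqrt{\zeta(\zeta-\chi)(\gamma-\chi\zeta)}}. \tag{3.1}$$
This function is continuous, takes values in $(0,1)$, and tends to zero as $\gamma\to\infty$.

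**Theorem 2** (Exponent below the threshold). *Under Assumptions 1 and 2, suppose that $\sigma_*<1$, and put*
$$\mathcal E=\frac{s}{n_0}\wedge\Big\{R^2\Big(\frac sd\Big)^{\alpha(1/\sigma_*,\,\kappa)}+\Big(\frac h{\sqrt{n_0}}\wedge h^2\Big)\Big\}.$$
*For every $\epsilon>0$ and all large $d$,*
$$d^{-\epsilon}\mathcal E\le\mathcal R\le d^{\epsilon}\mathcal E .$$
*The algorithm, with tuning constants depending on $\epsilon$, attains the upper bound. If $R=\infty$, then $\mathcal R\asymp s\log p/n_0$, even when $h=0$.*

Thus the descriptors, block dimensions and source sizes affect the exponent only through $\sigma_*$.

Extra observations can be ignored, so the lower bound also holds for smaller sources. Letting all $\phi_k\downarrow0$ shows that sources of size $o(d)$ give no polynomial improvement on $s/n_0$, unless some determining set has $\rho(A)=0$.

## 4. Examples

**A weighted center.** Let $K\ge2$ sources be arbitrary, and let the center be a known combination with nonzero weights. Only the full set is determining, and $\rho(B)=|B|\wedge(K-1)$. Hence
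$$\sigma_*=\min_{|D|\ge2}\frac{\phi(D)}{|D|-1},\qquad \sigma_*>1\iff\sum_k(1-\phi_k)_+<1.$$
Three sources of equal size give the full rate when $\phi_k>2/3$. When $\phi_k=1/3$ and $\kappa=4$, the exponent is $\alpha(2,4)\approx0.63$.

**An additive two-way layout.** Let the studies be the cells of an $I\times I$ table, with coefficients additive in row and column. One cell is the target, and every other cell has relative size $\phi$. Then $\rho$ is the graphic rank of the complete bipartite graph with the target edge contracted. The ratio of edges to rank is largest for the whole graph, so $\sigma_*=(I^2-1)\phi/(2I-2)=(I+1)\phi/2$.

**Subcomposition-specific effects.** Hu et al. (2025) stratify by disease status and sex. Suppose that half of the coefficients depend only on disease status and the other half only on sex. Sources 1 and 2 each share one factor level with the target and have relative size $\phi$. Source 3 shares neither. Then $\sigma(\{1,2\})=2\phi$, while $\sigma_*=2\phi+\phi_3$. A source that shares no coefficients with the target can therefore move the problem across the threshold.

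## 5. Discussion

The results have several limitations. The descriptors are known, and relations (2.2) among the sources hold exactly. Tuning uses $s$ and $h$, and below the threshold also $R$ and $\kappa$. Theorem 2 leaves a factor $d^{o(1)}$, and direct evaluation of its U-statistics takes quasi-polynomial time. The critical case $\sigma_*=1$, growing $K$ and non-Gaussian designs are not treated.

## Supplementary Materials

### S1. Auxiliary lemmas

For a polymatroid rank function $\rho$ on $A$, let
$$\mathcal P(\rho)=\{\boldsymbol\pi\ge0:\pi(B)\le\rho(B)\text{ for all }B,\ \pi(A)=\rho(A)\}.$$
We use the following facts (Edmonds, 1970).

- A vector $x\ge0$ with $x(B)\le\rho(B)$ for all $B$ is dominated by a point of $\mathcal P(\rho)$.
- A vector $x\ge0$ with $x(A\setminus B)\ge\rho(A)-\rho(B)$ for all $B$ dominates a point of $\mathcal P(\rho)$.
- We have $\mathcal P(\sum_l\tau_l\rho_l)=\sum_l\tau_l\mathcal P(\rho_l)$. For a matroid, $\mathcal P$ is the convex hull of the indicators of its bases.

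**Lemma 1.** *Let $0<\sigma<\infty$.*

*(a) If $\sigma(A)\ge\sigma$, some $\boldsymbol\pi\in\mathcal P(\rho|_A)$ has $\pi_k\le\phi_k/\sigma$ for all $k\in A$.*

*(b) If $\sigma>\sigma_*$, there is a non-determining set $F$ with the following property. For $\rho^F(B)=\rho(F\cup B)-\rho(F)$, defined on subsets of $F^c$, some $\boldsymbol\pi\in\mathcal P(\rho^F)$ has $\pi_k\ge\phi_k/\sigma$ for all $k\notin F$.*

*Proof.* Part (a) is the second fact. For (b), let $F$ maximize $\phi(F)-\sigma\rho(F)$. Comparison with subsets gives $\sigma(F)\ge\sigma>\sigma_*$, so $F$ is not determining. Comparison with supersets gives $\phi(B)\le\sigma\rho^F(B)$ for $B\subset F^c$. Apply the first fact. ∎

The next lemma is an approximate form of the scaling of Barthe (1998) and Forster (2002), uniform over the covariances.

**Lemma 2.** *Let $\mathbf B_k=\bigoplus_l\mathbf b_{lk}^\top\otimes\mathbf I_{\mathcal V_l}$, where for each $l$ the fixed vectors $\mathbf b_{lk}$ span their ambient space and have rank function $\rho_l'$. Let $\boldsymbol\pi\in\mathcal P(\sum_l\tau_l\rho'_l)$ and $\eta>0$. There is a finite set of vectors $\boldsymbol\omega$, independent of $d$ and the covariances, such that for large $d$ one of them gives $\max_k|f_k/d-\pi_k|\le\eta$.*

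*Proof.* Write $\boldsymbol\pi=\sum_l\tau_l\boldsymbol\pi^l$ with $\boldsymbol\pi^l\in\mathcal P(\rho_l')$. Put $\boldsymbol\pi'=\sum_l(\dim\mathcal V_l/d)\boldsymbol\pi^l$, which tends to $\boldsymbol\pi$. Consider
$$\mathcal F(\boldsymbol\omega)=d^{-1}\log\det\sum_ke^{\omega_k}\mathbf B_k^\top\boldsymbol\Sigma_k\mathbf B_k-\boldsymbol\omega^\top\boldsymbol\pi'.$$
Its partial derivatives are $f_k/d-\pi_k'$. By the Cauchy–Binet formula,
$$\log\det\sum_ke^{\omega_k}\mathbf b_{lk}\mathbf b_{lk}^\top\ge\max_{B\text{ a basis}}\omega(B)-C\ge\boldsymbol\omega^\top\boldsymbol\pi^l-C.$$
Assumption 1 then gives $\mathcal F\ge-C$ and $\mathcal F(0)\le C$. A minimizer of $\mathcal F+t\|\boldsymbol\omega\|^2$ satisfies $\|\boldsymbol\omega\|\le C/\sqrt t$ and $\|\nabla\mathcal F\|\le C\sqrt t$. Take $t$ small and use a fine net of this ball. The net suffices because $f_k(\boldsymbol\omega')\le e^{2\|\boldsymbol\omega-\boldsymbol\omega'\|_\infty}f_k(\boldsymbol\omega)$ and $f_k\le d$. ∎

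**Lemma 3.** *Identify $\mathcal V$ with $\mathbb R^d$. Let $\boldsymbol\Gamma_k$ be independent $n_k\times d$ standard Gaussian matrices, with $n_k\asymp d$, and put $\boldsymbol\Gamma=\operatorname{diag}(n_k^{-1/2}\boldsymbol\Gamma_k)$. Let $\mathcal U\subset\bigoplus_k\mathbb R^d$ be a subspace whose projector $\boldsymbol\Pi$ satisfies $\gamma_-\le\operatorname{tr}(\boldsymbol\Pi_{kk})/n_k\le\gamma_+$. Fix $\eta>0$. For large $d$, uniformly in $\mathcal U$, with probability at least $1-e^{-cd}$,*
$$\big|\,\|\boldsymbol\Gamma\mathbf v\|-1\big|\le\sqrt{\gamma_+}+\eta,\qquad \|\boldsymbol\Pi\boldsymbol\Gamma^\top\mathbf u\|\ge\sqrt{\gamma_-}-1-\eta$$
*for all unit vectors $\mathbf v\in\mathcal U$ and all unit vectors $\mathbf u$.*

*Proof.* We apply Gordon's (1985) comparison block by block, as do Akhtiamov et al. (2024). With independent standard Gaussian $g_k,\mathbf g_k',\mathbf g_k''$, define
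$$X=\sum_k\frac{\mathbf u_k^\top\boldsymbol\Gamma_k\mathbf v_k+g_k\|\mathbf u_k\|\|\mathbf v_k\|}{\sqrt{n_k}},\qquad Y=\sum_k\frac{\|\mathbf v_k\|\mathbf u_k^\top\mathbf g'_k}{\sqrt{n_k}}+\sum_k\frac{\|\mathbf u_k\|\mathbf v_k^\top\mathbf g''_k}{\sqrt{n_k}}.$$
The covariance of $X$ minus that of $Y$ is
$$\sum_kn_k^{-1}\big(\|\mathbf u_k\|\|\tilde{\mathbf u}_k\|-\mathbf u_k^\top\tilde{\mathbf u}_k\big)\big(\|\mathbf v_k\|\|\tilde{\mathbf v}_k\|-\mathbf v_k^\top\tilde{\mathbf v}_k\big).$$
It is nonnegative, and it vanishes if $\mathbf u=\tilde{\mathbf u}$ or $\mathbf v=\tilde{\mathbf v}$. The inequalities of Slepian and Gordon give $\mathbb E\max X\le\mathbb E\max Y$ and $\mathbb E\min\max X\ge\mathbb E\min\max Y$, in either order of the variables.

For each $\mathbf v$, the maximum over $\mathbf u$ of the first sum in $Y$ is $1+o(1)$. For each $\mathbf u$, the squared maximum over $\mathbf v$ of the second sum is a quadratic form in $(\|\mathbf u_k\|)_k$, with entries $\mathbf g_k''^\top\boldsymbol\Pi_{kk'}\mathbf g''_{k'}/\sqrt{n_kn_{k'}}$. This matrix has mean $\operatorname{diag}(\operatorname{tr}\boldsymbol\Pi_{kk}/n_k)$ and entrywise variance $O(1/d)$. The errors are uniform and tend to zero in mean, as does the contribution of the $g_k$.

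This bounds the expectations of the three extreme values. Each is $Cd^{-1/2}$-Lipschitz in $(\boldsymbol\Gamma_k)$, so Gaussian concentration completes the proof. ∎

For a signed measure $\nu$ on $[0,\chi]$, write $\mu_j=\int\zeta^j(1-\zeta)\,d\nu$.

**Lemma 4.** *Fix $r,\kappa>1$, put $\alpha=\alpha(r^2,\kappa)$, and let $\delta\to0$.*

*(a) The value in (2.6) satisfies $\mathfrak m\le\delta^{\alpha-o(1)}$.*

*(b) There is a measure $\nu$ with $O(\log(1/\delta))$ atoms in $(0,\chi)$, total variation at most one and total mass at least $c\delta^\alpha$, such that $|\mu_j|\le\delta r^j$ for all $j\ge0$.*

*Proof.* Take $\gamma=r^2$ in (3.1). The integrand has a single-valued branch on $\mathcal D=\{|\zeta|<r\}\setminus[0,\chi]$. The differential $d\mathcal I$ is imaginary along the slit. It is also imaginary along the circle, where the radicand equals $\zeta^2|\zeta-\chi|^2$. Thus $\Omega=\operatorname{Re}\mathcal I/\mathcal I(r)$ is harmonic on $\mathcal D$, equals $0$ on the slit and $1$ on the circle, and has $\Omega(1)=\alpha$.

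(a) By the Hahn–Banach theorem, $\mathfrak m$ is the largest total mass of a measure $\nu$ with total variation at most one and $|\mu_j|\le\delta r^j$ for $j\le J$. For $j>J$ we automatically have $|\mu_j|\le\chi^j\le\delta$. Put
$$g(x)=\int\frac{1-\zeta}{x-\zeta}\,d\nu(\zeta).$$
Then $g(1)$ is the total mass. On the circle, $|g(x)|=|\sum_j\mu_jx^{-j-1}|\le CJ\delta$. On $\{\Omega=\eta\}$, $|g|\le C_\eta$. The maximum principle for $\log|g|$ gives $|g(1)|\le C_\eta(CJ\delta)^{(\alpha-\eta)/(1-\eta)}$ for every small $\eta>0$.

(b) Choose $c_0>0$ so that $\Phi=\exp(-c_0\mathcal I)$ is single-valued on $\mathcal D$. Then $|\Phi|=\varrho^{\Omega}$ for some $\varrho\in(0,1)$. Let $m$ be the least integer with $r\varrho^m\le\delta$.

Define $(1-\zeta)\,d\nu$ to be the measure induced by $\Phi^md\zeta/(2\pi i)$ on the two sides of the slit, traversed counterclockwise. It is real by conjugation symmetry, and $\nu$ has bounded density. Moving the contour to the circle gives
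$$|\mu_j|\le r^{j+1}\varrho^m\le\delta r^j,\qquad \int d\nu=\Phi(1)^m+O(\varrho^m)\ge c\delta^\alpha.$$
Divide $\nu$ by a constant so that its total variation is at most one. Finally, apply Carathéodory's theorem to its positive and negative parts, preserving their masses and $\mu_0,\dots,\mu_J$. The higher moments are at most $\chi^j\le\delta$. ∎

**Lemma 5.** *Fix a reweighting and constants $r\ge1$ and $C_0$, and suppose that $f_k\le r^2n_k$ for all $k$. In each source, let $u,v$ be linear functions of $(\mathbf z,\varepsilon)$ with variances at most one. For large $d$ and every $j\le C_0\log d$,*
$$\Pr\{|U_j(u,v)-\mathbb EU_j(u,v)|>r^jd^{-1/2}\log^6d\}\le d^{-5}.$$

*Proof.* **Reduction to centered paths.** Write each random factor in $U_j$ as its mean plus a centered part, and expand. Once the centered factors and their sources are fixed, the average involves only their observations. The remaining factors sum to $\boldsymbol\psi(u)$, $\boldsymbol\psi(v)$ and powers of $\mathbf I-\mathbf H$.

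Sum over the positions of the centered interior factors by Cauchy's coefficient formula, placing $\mathbf G=\{\mathbf I-\zeta(\mathbf I-\mathbf H)\}^{-1}$, $|\zeta|=1$, in every gap. We have $\kappa^{-1}\mathbf I\preceq\mathbf H\preceq\mathbf I$ and $|1-\zeta(1-t)|\ge t$ for $0<t\le1$. Hence
$$\|\mathbf G\|\le\kappa,\qquad \mathbf G\mathbf H\mathbf G^*\preceq\mathbf H^{-1}.$$

Generate observation $i$ of source $k$ from a standard Gaussian $\mathbf g_i\in\mathbb R^{d+1}$, with $\mathbf x_i=\mathbf F_k\mathbf g_i$. Put $\mathbf D_i=\mathbf g_i\mathbf g_i^\top-\mathbf I$ and $\mathbf M_{kk'}=\mathbf F_k^\top\mathbf G\mathbf F_{k'}$. Then
$$\|\mathbf M_{kk'}\|\le\kappa,\qquad \sum_{k'}\|\mathbf M_{kk'}\|_F^2\le f_k\le r^2n_k. \tag{S.1}$$
Now $U_j-\mathbb EU_j$ is a sum of at most $4(j+1)$ averages over $\zeta$, with weights of modulus one, of variables
$$Y=\sum_{i_1,\dots,i_m\text{ distinct}}\frac{\vartheta(k_1,\dots,k_m)}{n_{k_1}\cdots n_{k_m}}\ \mathbf u_{k_1}^\top\mathbf D_{i_1}\mathbf M_{k_1k_2}\mathbf D_{i_2}\cdots\mathbf D_{i_m}\mathbf v_{k_m}.$$
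Here $1\le m\le j+2$, $k_a$ is the source of $i_a$, and the end vectors have bounded norm. The factor $\vartheta\in[1,2]$ converts powers of $n_k$ into falling factorials.

**Diagrams.** Expand $\mathbb E|Y|^{2N}$, with $N=\lceil3\log d\rceil$. There are $2N$ copies of a path with $m$ positions. Each position has two matrix indices, called half-edges, and consecutive positions are joined by a link carrying a matrix $\mathbf M$.

By Wick's formula, a nonzero term is described by a diagram. A diagram partitions the positions into classes sharing an observation and pairs the half-edges within each class. Every class has at least two positions, all from different copies. No position is paired with itself, because $\mathbf D_i$ is centered. Links and pairings form $2N$ open strings and some closed loops, each loop having at least two links.

Call a loop *regular* if it has two links and both classes that it meets have size two. Let $e$ be the number of links outside regular loops. Removing these links cuts the copies into $2N+e$ intervals. The classes of size two, joined by regular loops, form ladders, each made of two intervals; an isolated class of size two counts as a ladder. Every position in a larger class is an interval by itself. If there are $a$ ladders and $b$ positions in larger classes, then
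$$2a+b=2N+e.$$

**Value of a diagram.** Summing over the observation of a class of size $t$ in source $k$ gives weight at most $n_k^{1-t}$. A regular loop contributes at most $\|\mathbf M_{kk'}\|_F^2$. By (S.1), a ladder with $t$ classes therefore contributes at most $Cr^{2(t-1)}/d$ after summing over its sources. The larger classes contribute at most $C^bd^{-2b/3}$ in total. Any other loop with $t$ links contributes at most $(d+1)\kappa^t$, and an open string with $t$ links at most $C\kappa^t$.

An irregular loop with two links uses two half-edges of a larger class. So there are at most $b\wedge(e/2)\le b/2+e/4$ such loops. The other irregular loops have at least three links. Hence the number of irregular loops is at most
$$\frac e3+\frac13\Big(\frac b2+\frac e4\Big)=\frac{5e}{12}+\frac b6.$$
The total power of $d$ is at most $-a-2b/3+5e/12+b/6=-N-e/12$. The diagram thus contributes at most $C^{N+e}r^{2Nm}d^{-N-e/12}$.

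**Counting.** A diagram is determined by its $e$ irregular links, the partition of the intervals into ladders and larger classes, and the pairing of the half-edges at the ends of the intervals. There are at most $(4Nm)^{4N+3e}$ choices. Since $C(4Nm)^3d^{-1/12}\to0$, summing over $e$ gives
$$(\mathbb E|Y|^{2N})^{1/(2N)}\le C(Nm)^2r^md^{-1/2}.$$
The inequalities of Minkowski and Markov complete the proof. ∎

**Lemma 6.** *Suppose that, with probability $1-O(1/d)$,*
$$\hat{\boldsymbol\xi}-\hat{\mathbf S}\bar{\mathbf w}\in\lambda(\mathbb B_\infty+\sqrt s\,\mathbb B_2),\qquad \mathbf v^\top\hat{\mathbf S}\mathbf v\ge c\|\mathbf v\|^2-C\lambda\|\mathbf v\|_1^2\quad(\mathbf v\in\mathcal V). \tag{S.2}$$
*Then*
$$\mathbb E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^2\lesssim \big[s\lambda_0^2\wedge\{s\lambda^2+(h\lambda_0\wedge h^2)\}\big]+1/d.$$

*Proof.* By Bernstein's inequality, with probability $1-O(1/d)$ the vector $\boldsymbol\beta$ satisfies (2.7) and the target Gram matrix is entrywise within $\lambda_0$ of $\boldsymbol\Sigma_0$. Work on this event and on (S.2). Elsewhere the loss is at most four.

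The pair $(\boldsymbol\beta,\bar{\mathbf w})$ is feasible, so $\boldsymbol\Delta=\hat{\boldsymbol\beta}-\boldsymbol\beta$ satisfies $\|\boldsymbol\Delta\|_1\le2\sqrt s\|\boldsymbol\Delta\|$. Also $\|\boldsymbol\Sigma_0\boldsymbol\Delta\|_\infty\le\lambda_0(2+\|\boldsymbol\Delta\|_1)$. Since $s\lambda_0\to0$, it follows that
$$\|\boldsymbol\Delta\|^2\lesssim s\lambda_0^2,\qquad\|\boldsymbol\Delta\|_1=o(1),\qquad\|\boldsymbol\Sigma_0\boldsymbol\Delta\|_\infty\le3\lambda_0.$$
This proves the claim when (2.8) is omitted.

Otherwise $\lambda\le\lambda_0$ and $h\le s\lambda_0$. Let $\hat{\mathbf w}$ accompany $\hat{\boldsymbol\beta}$ in Step 2, and put $\boldsymbol\Lambda=\hat{\mathbf w}-\bar{\mathbf w}$. Then $\|\boldsymbol\Lambda-\boldsymbol\Delta\|_1\le2h$, so $\|\boldsymbol\Lambda\|_1\le1$. By (S.2),
$$\|\boldsymbol\Lambda\|^2\lesssim s\lambda^2+\lambda\|\boldsymbol\Lambda\|_1\lesssim s\lambda^2+\sqrt s\lambda\|\boldsymbol\Delta\|+\lambda h.$$
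On the other hand,
$$\kappa^{-1}\|\boldsymbol\Delta\|^2\le\boldsymbol\Delta^\top\boldsymbol\Sigma_0\boldsymbol\Delta\le\|\boldsymbol\Lambda\|\|\boldsymbol\Delta\|+2h(3\lambda_0\wedge\|\boldsymbol\Delta\|).$$
Combine these inequalities with $\lambda h\le\lambda^2+(h\lambda_0\wedge h^2)$. ∎

### S2. Proof of Theorem 1

**Upper bound.** We verify (S.2). With probability $1-e^{-cd}$, all columns of $\mathbf T$ have squared norm at most $Cd$. Given the designs, $\hat{\boldsymbol\xi}-\hat{\mathbf S}\bar{\mathbf w}=\mathbf T^\top\boldsymbol\Pi\boldsymbol\varepsilon/d$ then has Gaussian entries of variance at most $C/d$. This gives the first condition.

By Lemmas 1(a) and 2, some bounded reweighting makes $\max_kf_k/n_k\le1-c$. If $\rho(A)=0$, take all $f_k=0$. Under this reweighting, for a set $D$ of $t=\lceil\sqrt d\rceil$ coordinates, consider
$$\mathcal U_D=\big\{\big(\boldsymbol\Sigma_k^{1/2}(a_k\mathbf P\mathbf v+\mathbf B_k\boldsymbol\theta)\big)_k:\ \operatorname{supp}\mathbf v\subset D,\ \boldsymbol\theta\text{ arbitrary}\big\}.$$
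The diagonal blocks of its projector have traces at most $f_k+t$. Apply Lemma 3, take a union bound over the $e^{o(d)}$ sets $D$, and use (2.5). Removing the bounded weights changes only constants, so
$$\mathbf v^\top\hat{\mathbf S}\mathbf v=d^{-1}\min_{\boldsymbol\theta}\|\mathbf T\mathbf v+\mathbf X\boldsymbol\theta\|^2\ge c\|\mathbf P\mathbf v\|^2\quad\text{whenever }\|\mathbf v\|_0\le t.$$

We extend this bound by the sampling argument of Oliveira (2016). Put $\mathbf M=\hat{\mathbf S}-c\mathbf P$. For any $\mathbf v$, let $\tilde{\mathbf v}$ average $t$ independent signed coordinate vectors of length $\|\mathbf v\|_1$, each with mean $\mathbf v$. Then
$$0\le\mathbb E\,\tilde{\mathbf v}^\top\mathbf M\tilde{\mathbf v}\le(1-1/t)\mathbf v^\top\mathbf M\mathbf v+C\|\mathbf v\|_1^2/t.$$
This gives the second condition, and Lemma 6 applies.

**Lower bound.** This part is the usual Fano argument (compare Li et al., 2022), and it holds for every $\sigma_*$. Pairing taxa within subcompositions shows that each block contains at least $cd$ orthonormal vectors $\mathbf e_i\in\mathcal V$ with disjoint supports of size at most two.

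Take all $\boldsymbol\Sigma_k=\mathbf P$. For $1\le t\le s/2$, the sparse Varshamov–Gilbert bound gives $\exp(ct\log p)$ vectors $\boldsymbol\beta=u\sum_{i\in D}\mathbf e_i$, with $|D|=t$ and mutual squared distances at least $ctu^2$. Suppose that their Kullback–Leibler divergences are at most $Cntu^2$ and that $u^2\le c\log p/n$. Fano's inequality then gives squared error at least $ctu^2$ with probability at least $1/2$.

First use the representation of Section 2.2 for the full set of sources, with $\boldsymbol\theta=0$ and $\bar{\mathbf w}=\boldsymbol\beta$. Taking $n=d$ and $t=\lfloor s/2\rfloor$ gives $\mathcal R\gtrsim s\log p/d$.

For $h>0$, next set all source coefficients to zero. Take $n=n_0$, $u=c(h\wedge\sqrt{\log p/n_0})$ and $t=\lfloor s/2\rfloor\wedge\lfloor h/(2u)\rfloor$. This gives
$$\mathcal R\gtrsim\frac{s\log p}{n_0}\wedge h\sqrt{\frac{\log p}{n_0}}\wedge h^2. \tag{S.3}$$
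∎

### S3. Proof of Theorem 2

#### S3.1 Upper bound

We may assume $R<\infty$, since otherwise (2.8) is omitted. We have
$$f_k=\sum_{\mathbf e}\boldsymbol\psi(1_k\mathbf x^\top\mathbf e)^\top\mathbf H^{-2}\boldsymbol\psi(\mathbf x^\top\mathbf e),\qquad \mathbf H^{-2}=\sum_{j\ge0}(j+1)(\mathbf I-\mathbf H)^j.$$
Fix $\eta>0$. Since $f_k\le d\le Cn_k$, Lemma 5 applies to every reweighting with some constant in place of $r$. For $J_0$ large it gives $|\hat f_k-f_k|\le\eta d$ throughout the finite set of Lemma 2, with probability $1-O(1/d)$.

By Lemmas 1(a) and 2, one member of this set has $f_k/d\le\phi_k/\sigma_*+\eta$ for all $k$. For small $\eta$, the selected member therefore satisfies $f_k\le r^2n_k$.

Apply Lemma 5 simultaneously to all members with this property, and apply Bernstein's inequality to the first term of $\hat Q$. By (2.6), $\sum_j|q_j|r^j\le\mathfrak m/\delta$. By (2.5), $\|\boldsymbol\theta\|\le CR$, so $y-\mathbf t^\top\bar{\mathbf w}$ has variance at most $CR^2$. Hence, with probability $1-O(1/d)$, all entries of $\hat{\mathbf S}$ and of
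$$\hat{\boldsymbol\xi}-\hat{\mathbf S}\bar{\mathbf w}=\hat Q(\mathbf t,\ y-\mathbf t^\top\bar{\mathbf w})$$
are within $\lambda$ of their means, where the means are computed for fixed $\boldsymbol\omega$.

Put $\mathbf K=\sum_k\mathbb E_k\mathbf x\mathbf t^\top$ and $\mathbf N=\sum_jq_j(\mathbf I-\mathbf H)^j$. Then $\|\mathbf K\|\le C$ and $\|\mathbf I-\mathbf N\mathbf H\|\le\mathfrak m$. The mean of the last display is $\mathbf K^\top(\mathbf I-\mathbf N\mathbf H)\boldsymbol\theta$, whose norm is at most $CR\mathfrak m\le\sqrt s\lambda$. For $\mathbf v\in\mathcal V$,
$$\mathbf v^\top(\mathbb E\hat{\mathbf S})\mathbf v\ge\min_{\boldsymbol\theta'}\sum_k\|\boldsymbol\Sigma_k^{1/2}(a_k\mathbf v+\mathbf B_k\boldsymbol\theta')\|^2-C\mathfrak m\|\mathbf v\|^2\ge c\|\mathbf v\|^2,$$
by (2.5) and $\mathfrak m\to0$.

Thus (S.2) holds. Lemma 4(a) gives $s\lambda^2\le R^2(s/d)^{\alpha(r^2,\kappa)}d^{o(1)}$. Apply Lemma 6, note that $\mathcal E\gtrsim1/d$, and take $r^2$ close to $1/\sigma_*$.

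#### S3.2 Lower bound

By (S.3), it suffices to treat $h=0$. Suppose first that $R<\infty$.

**Step 1: reduction to balanced sources.** Fix $1<\gamma<1/\sigma_*$, and put $r=\sqrt\gamma$ and $\bar n=d/\gamma$. Apply Lemma 1(b) with $\sigma\in(\sigma_*,1/\gamma)$ to obtain $F$. In some block $l_0$, the target descriptor lies outside the span of the descriptors in $F$. So there are scalars $a_k$, zero on $F$, such that $(\mathbf v,a_1\mathbf v,\dots,a_K\mathbf v)$ is admissible for every $\mathbf v\in\mathcal V_{l_0}$.

Build $\mathbf B_k$ from the descriptors modulo $\operatorname{span}\{\mathbf m_{lk'}:k'\in F\cup\{0\}\}$. Their weighted rank function on $F^c$ is $\rho^F$. Sources in $F$ will have zero coefficients and covariance $\mathbf P$, so we omit them.

Apply Lemma 2 with all covariances equal to $\mathbf P$, and let $\pi_k=f_k/d$ be the resulting normalized leverages. For small $\eta$ and large $d$, we have $\pi_k\bar n\ge n_k$. After rescaling $a_k$ and $\mathbf B_k$ and changing the coordinates of $\boldsymbol\theta$,
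$$\sum_k\pi_k\mathbf B_k^\top\mathbf B_k=\mathbf I,\qquad \operatorname{tr}(\mathbf B_k^\top\mathbf B_k)=d. \tag{S.4}$$
For some constants $c_k\asymp1$, the coefficients $\mathbf w^{(k)}=c_k(a_k\boldsymbol\beta+\mathbf B_k\boldsymbol\theta)$ are admissible with center $\boldsymbol\beta$, for every $\boldsymbol\beta\in\mathcal V_{l_0}$.

Increase each $n_k$ to $\lceil\pi_k\bar n\rceil$, which cannot increase the minimax risk. Let $\mathbf T$ and $\mathbf X$ stack the matrices $a_k\mathbf Z^{(k)}$ and $\mathbf Z^{(k)}\mathbf B_k$, and put $\mathbf W=\mathbf X\mathbf X^\top/\bar n$.

**Step 2: the prior.** Fix $1<r'<r$ and $1<\kappa'<\kappa$. Take $\nu$ from Lemma 4(b) for $r'$, $\kappa'$ and $\delta=\sqrt{s/d}$. Denote its atoms by $\zeta_j$, their masses by $\nu_j$, and the total mass by $M$. Define the decreasing function
$$\ell(\zeta)=(1-\zeta)(\gamma-\zeta)/\zeta\qquad(0<\zeta<1).$$
Then $\ell_j:=\ell(\zeta_j)\ge\ell_*:=\ell(1-1/\kappa')>0$.

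Put $t=\lfloor s/2\rfloor$ and $\epsilon_d=1/\log d$, and take $\mathbf e_1,\dots,\mathbf e_t\in\mathcal V_{l_0}$ as in S2. Given vectors $\boldsymbol\theta_{ij}$, let $\mathbf V_k$ have the columns $\epsilon_da_k\mathbf e_i+\mathbf B_k\boldsymbol\theta_{ij}$. There are $O(s\log d)=o(d)$ columns. On $\mathcal V$, set
$$\boldsymbol\Sigma_k=(\mathbf I+\mathbf V_k\mathbf V_k^\top)^{-1}.$$
Draw $(\boldsymbol\theta_{ij})$ from the density proportional to
$$\prod_k(\det\boldsymbol\Sigma_k)^{n_k/2}\ \exp\Big(-\frac{\bar n}2\sum_{i,j}\ell_j\|\boldsymbol\theta_{ij}\|^2\Big).$$
This function is integrable because the determinants are at most one. They cancel the normalizing factors in the likelihood of the designs. The posterior density given the designs is therefore proportional to
$$\prod_{i,j}\exp\Big(-\tfrac12\|\epsilon_d\mathbf T\mathbf e_i+\mathbf X\boldsymbol\theta_{ij}\|^2-\tfrac{\bar n\ell_j}2\|\boldsymbol\theta_{ij}\|^2\Big).$$
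Thus, given the designs, the $\boldsymbol\theta_{ij}$ are independent, with
$$\boldsymbol\theta_{ij}\sim N(-\epsilon_d\mathbf R_j\mathbf X^\top\mathbf T\mathbf e_i,\ \mathbf R_j),\qquad \mathbf R_j=(\mathbf X^\top\mathbf X+\bar n\ell_j\mathbf I)^{-1}. \tag{S.5}$$

Independently draw $\boldsymbol\theta_0\sim N(0,c^2R^2\mathbf I/d)$. For $\boldsymbol\vartheta\in\{\pm1\}^t$, set
$$\boldsymbol\beta=b\epsilon_dM\sum_i\vartheta_i\mathbf e_i,\qquad \boldsymbol\theta=\boldsymbol\theta_0+b\sum_{i,j}\vartheta_i\nu_j\boldsymbol\theta_{ij},\qquad b=\frac{cR}{\sqrt t}\wedge\frac1{2\epsilon_dM\sqrt{n_0}}.$$
Take $\boldsymbol\Sigma_0=\mathbf P$. The law of the designs does not depend on $\boldsymbol\vartheta$.

**Step 3: two properties of the design.** Condition on arbitrary values of the $\boldsymbol\theta_{ij}$. Write $\mathbf Z^{(k)}=\boldsymbol\Gamma_k\boldsymbol\Sigma_k^{1/2}$. Each $\boldsymbol\Sigma_k^{1/2}$ is a contraction and is the identity on the orthogonal complement of the range of $\mathbf V_k$. In particular, $\|\mathbf T\|\le C\sqrt d$ with probability tending to one.

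By (S.4), the map $\boldsymbol\theta\mapsto(\sqrt{\pi_k}\mathbf B_k\boldsymbol\theta)_k$ is an isometry onto a space $\mathcal U$ with $\operatorname{tr}(\boldsymbol\Pi_{kk})/n_k\to\gamma$. Let $\mathcal Z=\bigoplus_k\operatorname{range}(\mathbf V_k)$, which has dimension $o(d)$. Replacing $\mathcal U$ by $\mathcal U+\mathcal Z$ or by $\mathcal U\cap\mathcal Z^\perp$ changes each trace by $o(d)$.

The covariance square roots map the unit ball of $\mathcal U$ into that of $\mathcal U+\mathcal Z$, and they fix $\mathcal U\cap\mathcal Z^\perp$. Lemma 3 for the first space bounds $\mathbf W$ from above, and for the second space it bounds $\mathbf W$ from below. For every fixed $\eta>0$, with probability tending to one,
$$\operatorname{spec}(\mathbf W)\subset[(r-1)^2-\eta,\ (r+1)^2+\eta]. \tag{S.6}$$

Next put $\mathbf C_k=\mathbf B_k^\top\mathbf B_k$ and $\mathbf R_*=(\mathbf X^\top\mathbf X+\bar n\ell_*\mathbf I)^{-1}$. Replacing all $\boldsymbol\Sigma_k$ by the identity changes $\mathbf X$ by rank $o(d)$, and hence changes $\operatorname{tr}(\mathbf C_k\mathbf R_*)$ by $o(1)$. After this replacement, $\mathbf X$ has proportional dimensions and independent Gaussian rows with bounded covariances $\mathbf C_k$. For such a matrix, Theorem 1 of Wagner et al. (2012) gives $\operatorname{tr}(\mathbf C_k\mathbf R_*)-u_k\to0$ in probability, where $u_k\ge0$ solve
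$$u_k=\operatorname{tr}\Big\{\mathbf C_k\Big(\sum_{k'}\frac{n_{k'}\mathbf C_{k'}}{1+u_{k'}}+\bar n\ell_*\mathbf I\Big)^{-1}\Big\}.$$
By (S.4), $u=\max_ku_k$ satisfies $u\ell_*+u/(1+u)\le\gamma$. The left side is increasing and equals $\gamma$ at $u=\kappa'-1$. Therefore
$$\operatorname{tr}(\mathbf C_k\mathbf R_*)\le\kappa'-1+o_P(1). \tag{S.7}$$
Both conclusions are uniform in the conditioning values, so they hold unconditionally.

**Step 4: the prior concentrates on the parameter space.** Now condition on the designs and use (S.5). Since $\|\mathbf R_j\mathbf X^\top\|\le C/\sqrt d$ and there are $O(\log d)$ atoms, the conditional mean of $\mathbf V_k$ has norm $O_P(\epsilon_d\sqrt{\log d})=o_P(1)$.

The centered columns of $\mathbf V_k$ are independent Gaussian vectors with covariance at most $\mathbf B_k\mathbf R_*\mathbf B_k^\top$, whose norm is $O(1/d)$. A matrix with $m$ independent centered Gaussian columns of covariance at most $\mathbf A$ has expected norm at most $\sqrt{\operatorname{tr}\mathbf A}+\sqrt{m\|\mathbf A\|}$ (Gordon, 1985). Gaussian concentration and (S.7) give
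$$\|\mathbf V_k\|^2\le\kappa'-1+o_P(1).$$

So, with probability tending to one, $\max_k\|\mathbf V_k\|^2\le\kappa-1$ and $\|\boldsymbol\theta_0\|\le CcR$. On this event Assumption 1 holds, and for small $c$,
$$\|\mathbf w^{(k)}\|\le C\big(\|\boldsymbol\theta_0\|+b\sqrt t\,\|\mathbf V_k\|\big)\le R.$$
Also $\|\boldsymbol\beta\|_0\le s$ and $\|\boldsymbol\beta\|^2\le t/(4n_0)\le1$. The event does not depend on $\boldsymbol\vartheta$. Conditioning the prior on it changes each data law by $o(1)$ in total variation.

**Step 5: indistinguishability.** Use the unconditioned prior, and divide the responses of source $k$ by $c_k$. By (S.5), given the designs, these responses are jointly Gaussian with mean
$$b\epsilon_d\sum_i\vartheta_i\,\varphi(\mathbf W)\mathbf T\mathbf e_i,\qquad \varphi(x)=\int\frac{\ell(\zeta)}{x+\ell(\zeta)}\,d\nu(\zeta).$$
Their covariance does not depend on $\boldsymbol\vartheta$. On (S.6), the contribution of $\boldsymbol\theta_0$ bounds it below by $cR^2\mathbf I$.

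Write $x=\gamma+1-2rv$, and let $\mathsf C_j$ be the Chebyshev polynomials of the second kind. Then
$$\frac{\ell(\zeta)}{x+\ell(\zeta)}=\frac{(1-\zeta)(1-\zeta/\gamma)}{1-2v\zeta/r+\zeta^2/r^2},\qquad \varphi(x)=\sum_{j\ge0}\mathsf C_j(v)\,r^{-j}\Big(\mu_j-\frac{\mu_{j+1}}\gamma\Big).$$
For small $\eta$ in (S.6), we have $|\mathsf C_j(v)|\le(j+1)(r/r')^{j/2}$ on the spectrum of $\mathbf W$. Since $|\mu_j|\le\delta r'^j$, it follows that $\|\varphi(\mathbf W)\|\le C\delta$.

Changing one sign of $\boldsymbol\vartheta$ therefore gives a conditional Kullback–Leibler divergence for the sources of at most
$$Cb^2\epsilon_d^2\delta^2d/R^2\le C\epsilon_d^2=o(1),$$
outside a design event of probability $o(1)$. The target contributes $2n_0(b\epsilon_dM)^2\le1/2$. By Pinsker's inequality and Step 4, neighboring data laws have total variation distance at most $1/2+o(1)$. Assouad's lemma yields
$$\mathcal R\gtrsim t(b\epsilon_dM)^2\gtrsim\frac s{n_0}\wedge\frac{R^2}{\log^2d}\Big(\frac sd\Big)^{\alpha(r'^2,\kappa')}.$$
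Take $r'^2$ close to $1/\sigma_*$ and $\kappa'$ close to $\kappa$. Together with (S.3), this proves the lower bound for finite $R$.

**Unbounded sources.** If $R=\infty$, use Step 1 with all $\boldsymbol\Sigma_k=\mathbf P$ and $\boldsymbol\theta\sim N(0,d^2\mathbf I)$. On (S.6), the conditional covariance of the source responses is at least $cd^3\mathbf I$. Their conditional mean has norm $O_P(\sqrt d)$, uniformly over $\|\boldsymbol\beta\|\le1$. The source law is thus within $o(1)$ in total variation of a law that does not depend on $\boldsymbol\beta$. The Fano argument in S2, with $n=n_0$ and $t=\lfloor s/2\rfloor$, gives $\mathcal R\gtrsim s\log p/n_0$. The first part of the proof of Lemma 6 gives the matching upper bound. ∎
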